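\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\clA}{\mathcal A}
\newcommand{\clK}{\mathcal K}
\newcommand{\clL}{\mathcal L}
\newcommand{\clM}{\mathcal M}
\newcommand{\clH}{\mathcal H}
\newcommand{\clI}{\mathcal I}
\newcommand{\clC}{\mathcal C}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\fkg}{\mathfrak g}
\newcommand{\Id}{\mathbf 1}
\newcommand{\rmd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[The delay threshold for static feedback]{The delay threshold for static feedback stabilization of autonomous linear parabolic equations is finite only in dimension one}
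\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a predictor is needed to stabilize a parabolic equation whose input has a known constant delay~$\tau$. The equation is scalar, linear, and autonomous, on a bounded Lipschitz domain in~$\bbR^d$. The feedback is linear, time-independent, and memoryless, and the actuators may be chosen depending on~$\tau$.
If $d=1$ and the free dynamics grows at rate $\rho>0$, there is a finite threshold~$\tau_*$, depending only on the free dynamics, beyond which no bounded feedback operator of any rank or norm is exponentially stabilizing. We have $\rho\tau_*\ge\log16$, and $\rho\tau_*\to\log16$ as $\rho\searrow0$ under constant shifts of the reaction coefficient.
If $d\ge2$ there is no threshold. For every delay, every decay rate is achieved by a constant matrix connecting finitely many sensors to finitely many actuators, located in two arbitrarily prescribed open sets.
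\end{abstract}

\maketitle

\section{Introduction}
A delay in the input can destroy the stabilizing effect of a feedback. The usual remedy is to feed back a prediction of the state, computed from the estimate given by an observer. Kunisch and Rodrigues~\cite{KR} develop this strategy for nonautonomous parabolic equations. They motivate it by a delay threshold that depends on the free dynamics: no gain stabilizes $\dot y(t)=\rho y(t)+\kappa y(t-\tau)$ once $\rho\tau\ge1$. In their Appendix they transfer this obstruction to autonomous parabolic equations, for feedbacks which are multiples of a spectral projection.

This leaves open whether a parabolic equation has a threshold valid for \emph{all} static feedbacks. We answer this question for
\begin{equation}\label{pde}
\tfrac{\partial}{\partial t}y-(\nu\Delta-\Id)y+ay+b\cdot\nabla y=\clK y^{[\tau]},\qquad y(0)=y_0\in H\coloneqq L^2(\Omega).
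\end{equation}
Here $y^{[\tau]}(t)\coloneqq y(t-\tau)$ for $t\ge\tau$, and $y^{[\tau]}(t)\coloneqq0$ for $t<\tau$. The boundary conditions are homogeneous, of Dirichlet or Neumann type, and accordingly $V\coloneqq H^1_0(\Omega)$ or $V\coloneqq H^1(\Omega)$.

By a \emph{feedback operator}~$\clK$ we mean the sum of an operator in~$\clL(H)$ and a finite-rank operator in~$\clL(H,V')$. This includes sensing and actuation in the whole domain, as well as any finite number of Neumann boundary actuators. We set
\begin{equation}\label{defs}
\begin{split}
\fkg(\tau,\clK)&\coloneqq\inf\{\gamma\in\bbR\mid \exists D\ \forall y_0\ \forall t\ge0:\ |y(t)|_H\le De^{\gamma t}|y_0|_H\},\\
\fkg(\tau)&\coloneqq\inf_{\clK}\fkg(\tau,\clK),\qquad \tau_*\coloneqq\sup\{\tau>0\mid\fkg(\tau)<0\}.
\end{split}
\end{equation}
Thus $\tau_*$ depends on the free dynamics alone. Let $\rho$ be the largest real part of an eigenvalue of the free dynamics.

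Given nonempty open sets $\omega_{\rm a},\omega_{\rm s}\subseteq\Omega$, a \emph{static output feedback from~$\omega_{\rm s}$ to~$\omega_{\rm a}$} is an operator
\[
\clK y=\sum_{i=1}^m\sum_{j=1}^{l}K_{ij}\Bigl(\int_{\omega_{\rm s}^j}y\rmd x\Bigr)1_{\omega_{\rm a}^i},
\]
with boxes $\omega^i_{\rm a}\subset\omega_{\rm a}$, $\omega^j_{\rm s}\subset\omega_{\rm s}$ and a constant real matrix~$[K_{ij}]$.

\begin{theorem}\label{T:main}
Let $\Omega\subset\bbR^d$ be a bounded connected Lipschitz domain and let $\nu>0$. Let $a\in L^\infty(\Omega)$ and $b\in W^{1,\infty}(\Omega)^d$ be real and independent of time.
\begin{enumerate}
\item[(A)] Let $d=1$ and $\rho>0$.
\begin{enumerate}
\item[(i)] We have $\fkg(\tau)\to\rho$ as $\tau\to\infty$. In particular, $\tau_*<\infty$.
\item[(ii)] If $0<\rho\tau<\log16$, then for every nonempty open $\omega\subseteq\Omega$ some static output feedback from~$\omega$ to~$\omega$ satisfies $\fkg(\tau,\clK)<0$. In particular, $\rho\tau_*\ge\log16$.
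\item[(iii)] If constants are added to~$a$ so that $\rho\searrow0$, then $\rho\tau_*\to\log16$.
\end{enumerate}
\item[(B)] Let $d\ge2$. For all $\tau>0$, $\mu>0$, and nonempty open sets $\omega_{\rm a},\omega_{\rm s}\subseteq\Omega$, some static output feedback from~$\omega_{\rm s}$ to~$\omega_{\rm a}$ satisfies $\fkg(\tau,\clK)<-\mu$. In particular, $\tau_*=\infty$.
\end{enumerate}
\end{theorem}

In (A)(ii) and (B), the boxes, their number, and the matrix depend on the data, including~$\tau$. These feedbacks need not stabilize the undelayed equation, so there is no conflict with the examples in~\cite{KR}.

\subsection{On the novelties}
Long input delays in parabolic equations have been compensated by backstepping~\cite{Krstic}, by predictors for the unstable modes~\cite{PT,DTV}, and by predictors coupled with observers~\cite{LP,KR}. All these controllers store past inputs or have an internal state. By part~(B), neither is necessary for~\eqref{pde} when $d\ge2$. The sets $\omega_{\rm a}$ and~$\omega_{\rm s}$ may be small and far apart, and nothing is assumed about the multiplicities of the eigenvalues. By part~(A)(i), on an interval the benefit of static feedback disappears entirely as the delay grows, however many actuators are added.

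Limits of delayed static feedback are known for finite-dimensional plants; see~\cite{MEVR} and, in particular, the critical delays in~\cite{BBIN}. The necessary condition in~\cite{BBIN} concerns a single input and a plant of fixed finite order. In part~(A) the state has infinite dimension and the number of inputs is unrestricted. The delay margin of~\cite{MM} is a different quantity, since there one controller must work for a whole interval of delays. For static output feedback of parabolic equations without delay, see~\cite{Nambu} and the references therein. We know of no earlier threshold that is uniform over all feedback operators, nor of an earlier occurrence of $\log 16$ in this problem.

\subsection{Delays and omitted values}
The characteristic equation of~\eqref{pde}, for $d=1$, has the form $F(s,e^{-s\tau})=0$. Here $F$ is entire in two variables and $F(\cdot,0)$ is fixed by the free dynamics. Suppose for a moment that $F(s,z)=s-S(z)$, with $S(0)=\rho$. Stability then forces $ze^{\tau S(z)}$ to omit the value~$1$ in the unit disk, and the following classical result gives $e^{\rho\tau}\le16$.

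\begin{theorem}[Hurwitz, Carath\'eodory; see~\cite{Nehari}]\label{T:16}
Let $f$ be holomorphic for $|z|<1$, vanish exactly at $z=0$, and omit the value~$1$. Then $|f'(0)|\le16$. The modular function
\[
J(z)=16z\prod_{n\ge1}\Bigl(\frac{1+z^{2n}}{1+z^{2n-1}}\Bigr)^8
\]
satisfies these hypotheses.
\end{theorem}

Theorems on omitted values have been used before in simultaneous stabilization~\cite{Blondel}. The difficulty here is that no bound on~$\clK$, and hence none on~$F$, is given. Proposition~\ref{P:compact} shows that stability itself provides a bound, up to a factor depending only on~$z$. For polynomials in~$s$ of fixed degree this is akin to Dufresnoy's normality theorem~\cite{Dufresnoy}. Our proof compares integrals of $\log|F|$ with sums over arithmetic progressions, a theme that goes back to Koosis~\cite{Koosis}.

\subsection{Stable modes as memory}
For the positive results we let stable modes of the equation do the work of a dynamic controller. A fast mode driven through the delayed input acts as a delay line of length~$\tau$. Chains of such modes thus imitate controllers with several delays, as studied in~\cite{KNMM}. For $d\ge2$ there are enough modes to reproduce fractions of~$\tau$ as well, with superexponential accuracy. This is a quantitative relative of the M\"untz--Sz\'asz theorem. We also borrow from strong stabilization~\cite{Vid} the device of writing a stable characteristic function as an exponential.

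\subsection{Contents}
Section~\ref{S:ass} contains the abstract setting. Section~\ref{S:dest} proves the upper bounds on the threshold. Stabilizing state feedbacks are constructed in Section~\ref{S:stab}, and are turned into output feedbacks in Section~\ref{S:out}. In Section~\ref{S:sat} we check the assumptions for~\eqref{pde} and prove Theorem~\ref{T:main}. Section~\ref{S:rem} lists what remains open.

\section{Assumptions and auxiliary results}\label{S:ass}
Let $V$ and $H=H'$ be real separable Hilbert spaces. They are complexified when spectra are discussed. A hat denotes the Laplace transform.

\subsection{Assumptions}
The first assumption is in force throughout.

\begin{assumption}\label{A:basic}
The inclusion $V\subseteq H$ is dense and compact. The operator $A\in\clL(V,V')$ is given by $\langle Ay,v\rangle_{V',V}=(y,v)_V$. The operator $A_{\rm rc}\in\clL(V,H)+\clL(H,V')$ is independent of time.
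\end{assumption}

We put $\clA\coloneqq-A-A_{\rm rc}$, and use the notation~\eqref{defs} for the system
\begin{equation}\label{sys}
\dot y=\clA y+\clK y^{[\tau]},\qquad y(0)=y_0\in H.
\end{equation}
The following facts are standard. The operator $\clA$ has compact resolvent and generates an analytic semigroup, with $|e^{t\clA}|_{\clL(V',H)}\le Ct^{-1/2}$ for $0<t\le1$. Each sector around the negative real axis contains all but finitely many eigenvalues. Further, $|(s-\clA)^{-1}|_{\clL(V',H)}\to0$ as $s\to\infty$ in any right half-plane. We write $n_\lambda$ for the algebraic multiplicity of an eigenvalue~$\lambda$.

The next assumptions are used only where stated. For~\eqref{pde}, the first two hold if $d=1$, and the third holds if $d\ge2$.

\begin{assumption}\label{A:sparse}
The eigenvalues of~$A$, repeated according to multiplicity, satisfy $\lambda_j(A)\ge c_Aj^{1/\beta}$ for some $c_A>0$ and $\beta\in(0,1)$.
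\end{assumption}

\begin{assumption}\label{A:real}
The operator $\clA$ has infinitely many eigenvalues, and they are all real.
\end{assumption}

\begin{assumption}\label{A:dense}
There are $c_W>0$ and $\kappa\ge1$ such that $\Lambda^{-\kappa}\sum_{|\lambda|<\Lambda}n_\lambda\to c_W$ as $\Lambda\to\infty$.
\end{assumption}

\subsection{Auxiliary results}
Passing from $y$ to $e^{-\gamma t}y$ replaces $(\clA,\clK)$ by $(\clA-\gamma,e^{-\gamma\tau}\clK)$. We call this \emph{shifting $\gamma$ to~$0$}. The operator $s-\clA-e^{-s\tau}\clK\colon V\to V'$ is a compact perturbation of~$A$, so it is Fredholm of index zero. We call $s$ a \emph{root} of~\eqref{sys} if this operator is not invertible. By the resolvent estimate, the roots in a closed right half-plane form a compact set.

Suppose that $\clK=BK$, with $B\in\clL(\bbR^m,V')$ and $K\in\clL(H,\bbR^m)$, and that $\clA$ has no eigenvalue on~$i\bbR$. Let $\Pi$ be the Riesz projection for the eigenvalues with positive real part. Let $H_+$ be its range, $n\coloneqq\dim H_+$, and $\clA_+\coloneqq\clA|_{H_+}$. Then $|e^{t\clA}(\Id-\Pi)|_{\clL(V',H)}$ is integrable on~$\bbR_+$. For $\Re s\ge0$ we define
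\begin{equation}\label{chi}
k(t)\coloneqq Ke^{t\clA}(\Id-\Pi)B,\qquad
\chi(s)\coloneqq\frac1{(s+1)^n}\det\begin{bmatrix}s-\clA_+&-e^{-s\tau}\Pi B\\-K|_{H_+}&\Id-e^{-s\tau}\widehat k(s)\end{bmatrix}.
\end{equation}
The function $\chi$ tends to~$1$ at infinity. In the supremum norm, it depends continuously on $\Pi B$, $K|_{H_+}$, and $k\in L^1$.

\begin{lemma}\label{L:roots}
\begin{enumerate}
\item[(a)] Every root satisfies $\Re s\le\fkg(\tau,\clK)$.
\item[(b)] In the setting of~\eqref{chi}, every zero of~$\chi$ is a root. If $\chi$ has no zeros, then $\fkg(\tau,BK)\le0$.
\item[(c)] If $\clK$ has finite rank and there is no root with $\Re s\ge\gamma$, then $\fkg(\tau,\clK)<\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $\Re s>\fkg(\tau,\clK)$, the energy estimate gives $\widehat y(s)\in V$, and $(s-\clA-e^{-s\tau}\clK)\widehat y(s)=y_0$. The range of this Fredholm operator contains the dense subspace~$H$. Hence the operator is invertible.

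(b) Let $(x,u)\ne0$ be in the kernel of the matrix in~\eqref{chi}, and put
\[
v\coloneqq x+e^{-s\tau}\int_0^\infty e^{-st}e^{t\clA}(\Id-\Pi)Bu\rmd t.
\]
Then $\Pi v=x$, $Kv=u$, and $(s-\clA)v=e^{-s\tau}BKv$. So $s$ is a root.

For a solution of~\eqref{sys}, the functions $x=\Pi y$ and $u=Ky$ satisfy
\[
x=e^{-t}\Pi y_0+e^{-t}*\bigl((\clA_++\Id)x+\Pi Bu^{[\tau]}\bigr),\qquad
u=Kx+Ke^{t\clA}(\Id-\Pi)y_0+k*u^{[\tau]}.
\]
Inserting the first equation into the second, we obtain $(x,u)=f+\mathsf k*(x,u)$. Here $|f|_{L^\infty}\le C|y_0|_H$, the kernel $\mathsf k$ is integrable, and $\det(\Id-\widehat{\mathsf k})=\chi$. If $\chi$ has no zeros in $\Re s\ge0$, then the resolvent of~$\mathsf k$ is integrable, by the Paley--Wiener theorem~\cite[Ch.~2, Thm.~4.1]{GLS}. Thus $x$ and~$u$ are bounded by $C|y_0|_H$. By Duhamel's formula, so is $(\Id-\Pi)y$.

(c) There is $\gamma'<\gamma$, not the real part of an eigenvalue, such that no root has $\Re s\ge\gamma'$. Shift $\gamma'$ to~$0$ and use~(b).
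\end{proof}

Our stabilizing feedbacks will be designed on finitely many modes.

\begin{definition}
A \emph{$\gamma$-model} is a pair $(M_0,K_0)$ of real square matrices with the following properties. The matrix $M_0$ is diagonalizable over~$\bbC$. Each of its eigenvalues~$\lambda$ is an eigenvalue of~$\clA$ and occurs at most $n_\lambda$ times. Each eigenvalue of~$\clA$ with $\Re\lambda\ge\gamma$ occurs exactly $n_\lambda$ times. Finally,
\begin{equation}\label{model}
\det(s-M_0-e^{-s\tau}K_0)\ne0\quad\text{for }\Re s\ge\gamma.
\end{equation}
\end{definition}

\begin{lemma}\label{L:model}
Given a $\gamma$-model, let $\Pi_0$ be the Riesz projection of~$\clA$ for the eigenvalues of~$M_0$, with range~$H_0$. If $B\in\clL(\bbR^m,V')$ and $\Pi_0B$ maps onto~$H_0$, then $\fkg(\tau,BK)<\gamma$ for some $K\in\clL(H,\bbR^m)$.
\end{lemma}
\begin{proof}
We append to~$M_0$ an uncontrolled block containing the missing copies of its eigenvalues. So we may assume that $M_0$ and $\clA|_{H_0}$ have the same characteristic polynomial. By rescaling a real Jordan basis, we represent $\clA|_{H_0}$ by a matrix arbitrarily close to~$M_0$. Condition~\eqref{model} is open, because the zeros in $\Re s\ge\gamma$ are bounded in terms of the norms of the matrices. Hence it holds for $\clA|_{H_0}$ and some $K_1\in\clL(H_0)$.

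Choose $K=K\Pi_0$ with $\Pi_0BK=K_1\Pi_0$. Let $(s-\clA-e^{-s\tau}BK)v=0$ with $\Re s\ge\gamma$. Applying $\Pi_0$ gives $\Pi_0v=0$. Then $\clA v=sv$, so $v\in H_0$, and $v=0$. Lemma~\ref{L:roots}(c) concludes the proof.
\end{proof}

\section{Destabilizing effect of delays for all feedback operators}\label{S:dest}

\subsection{A bound for stable characteristic functions}\label{sS:bound}
Fix $\alpha\in(0,1)$ and $c\ge1$. We consider functions $F(s,z)$ for which $F_0\coloneqq F(\cdot,0)$ satisfies
\begin{equation}\label{F0}
\begin{gathered}
\bigl|\log|F_0(0)|\bigr|\le c,\\
F_0(s)\ne0\ \text{ and }\ \Bigl|\frac{F_0'(s)}{F_0(s)}\Bigr|\le c(1+|s|)^{\alpha-1}\quad\text{on }\ i\bbR\cup\{\Re s\ge0,\ |s|\ge c\}.
\end{gathered}
\end{equation}
In the next two lemmas, the constants $C$ and~$C_i$ depend only on $(\alpha,c)$. By integration, $|\log|F_0(i\xi)||\le C(1+|\xi|)^\alpha$ for $\xi\in\bbR$. Likewise, a branch of $\log F_0$ is bounded by $C|s|^\alpha$ on $\{\Re s\ge0,\ |s|\ge c\}$.

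Let $\tau\ge1$ and $r\in[\frac12,1)$. We call $F$ \emph{$(\tau,r)$-admissible} if:
\begin{itemize}
\item it is holomorphic near $\bbC\times\{|z|\le r\}$ and satisfies~\eqref{F0};
\item $\log|F(s,z)|\le C_F(1+|s|)^{\beta_F}$ for $|z|\le r$, with some $C_F$ and some $\beta_F<1$;
\item $F(s,e^{-s\tau})\ne0$ whenever $|e^{-s\tau}|\le r$.
\end{itemize}
None of our estimates will depend on~$C_F$. Let $\langle\cdot\rangle_r$ denote the mean over $|z|=r$, and put
\begin{gather*}
u_r(s)\coloneqq\langle\log|F(s,\cdot)|\rangle_r,\qquad M(t,z)\coloneqq\max_{|s|\le t}\log|F(s,z)|,\\
I(t,r)\coloneqq\int_{-t}^t\bigl(u_r(i\xi)-\log|F_0(i\xi)|\bigr)\rmd\xi.
\end{gather*}
By subharmonicity in~$z$, the last integrand is nonnegative, and $I$ is nondecreasing in both variables. We shall propagate from large to small~$R$ the property
\[
\mathrm P(R,r):\qquad I(t,r)\le t^{1+\alpha}\quad\text{for all }t\ge R.
\]

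\begin{lemma}\label{L:growth}
Let $F$ be $(\tau,r)$-admissible. Then, for $t\ge1$,
\begin{equation}\label{meanM}
\langle M(t,\cdot)\rangle_r\le Ct\int_t^\infty\frac{m(\varrho)}{\varrho^2}\rmd\varrho,\qquad\text{where }\ m(\varrho)\coloneqq\int_\bbR\frac{\varrho\,u_r^+(i\xi)}{\varrho^2+\xi^2}\rmd\xi.
\end{equation}
Suppose also that $\mathrm P(R,r)$ holds with $R\ge1$, and let $0<\delta\le\frac12$. Then there is a zero-free holomorphic function $E$ on $|z|<r$, with $E(0)=1$, such that
\begin{equation}\label{normal}
\log|E(z)F(s,z)|\le C\delta^{-1}(R+|s|)^\alpha\quad\text{for }s\in\bbC,\ |z|\le re^{-\delta}.
\end{equation}
\end{lemma}
\begin{proof}
The function $u_r^+$ is subharmonic of order less than one. By the Phragm\'en--Lindel\"of principle in each half-plane,
\[
u_r^+(s)\le\int_\bbR\frac{|\Re s|}{\pi|s-i\xi|^2}\,u_r^+(i\xi)\rmd\xi\qquad\text{for }\Re s\ne0.
\]
The area integral of this kernel over $|s|\le2\varrho$ is at most $C\varrho^3/(\varrho^2+\xi^2)$. The submean inequality therefore gives $u_r\le Cm(\varrho)$ on $|s|\le\varrho$.

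Let $f\not\equiv0$ be entire of order less than one, and let $T(\varrho)$ be the mean of $\log|f|$ on $|s|=\varrho$. Then
\[
\max_{|s|\le t}\log|f(s)|\le t\int_t^\infty T(\varrho)\varrho^{-2}\rmd\varrho.
\]
Indeed, by Hadamard's factorization it suffices to check this for constants, for~$s$, and for $1-s/\zeta$. In the last case the right side equals $t/|\zeta|$ if $t\le|\zeta|$, and $1+\log(t/|\zeta|)$ otherwise. Both are at least $\log(1+t/|\zeta|)$. By admissibility, $F(\cdot,z)\not\equiv0$ for $|z|\le r$. Taking $f=F(\cdot,z)$ and averaging in~$z$ gives~\eqref{meanM}.

Under $\mathrm P(R,r)$ we have $\int_{-t}^tu_r^+(i\xi)\rmd\xi\le Ct^{1+\alpha}$ for $t\ge R$. Hence $m(t)\le Ct^\alpha$ and $\langle M(t,\cdot)\rangle_r\le Ct^\alpha$ for $t\ge R$. Let $h_t$ be the harmonic function in $|z|<r$ with the continuous boundary values $M(t,\cdot)$. Then $M(t,\cdot)\le h_t$ and $-c\le h_t(0)\le Ct^\alpha$. Since $h_t-h_R\ge0$, Harnack's inequality gives
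\[
h_t(z)\le h_R(z)+C\delta^{-1}t^\alpha\qquad\text{for }t\ge R,\ |z|\le re^{-\delta}.
\]
Choose $E$ with $\log|E|=h_R(0)-h_R$ and $E(0)=1$, and take $t=\max\{R,|s|\}$.
\end{proof}

The next lemma is the main step. It improves the exponent $1+\alpha$ to~$2\alpha$.

\begin{lemma}\label{L:key}
Let $F$ be $(\tau,r)$-admissible, let $R\ge4c+20$, and let $0<\delta\le\frac12$. If $\mathrm P(R,r)$ holds, then
\[
I(R,re^{-2\delta})\le C\delta^{-4}R^{2\alpha}.
\]
\end{lemma}
\begin{proof}
Let $G\coloneqq EF$ be as in~\eqref{normal}. Put
\[
N\coloneqq\delta^{-2}R^\alpha,\qquad r'\coloneqq re^{-2\delta},\qquad\sigma\coloneqq(\delta-\log r)/\tau,\qquad\sigma'\coloneqq\sigma+\delta/\tau.
\]
Then $0<\sigma<\sigma'<2$ and $e^{-\sigma'\tau}=r'$. Note that $G(\cdot,0)=F_0$, and that $F$ and~$G$ have the same function~$u_{r'}$.

\emph{Step 1: estimates on the curve $z=e^{-s\tau}$.}
Define
\[
\Xi(s)\coloneqq C_1\delta^{-1}(R+s)^\alpha-\log G(s,e^{-s\tau}),\qquad
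\Xi_0(s)\coloneqq C_1\delta^{-1}(R+s)^\alpha-\log F_0(s).
\]
The first function is holomorphic for $\Re s>\sigma$, by admissibility. The second is holomorphic on $\mathcal O\coloneqq\{\Re s>\sigma,\ |s-\sigma|>c\}$. We have $|\arg(R+s)^\alpha|\le\alpha\pi/2$. So, for $C_1$ large, \eqref{normal} and~\eqref{F0} give, on the respective domains,
\[
\Re\Xi>0,\qquad |\Xi_0|\le C\Re\Xi_0,\qquad 1\le|\Xi_0|\le C\delta^{-1}(R+|s|)^\alpha.
\]
Consequently $q\coloneqq(\Xi-\Xi_0)/(\Xi+\Xi_0)$ satisfies $|q|\le C$ on~$\mathcal O$.

By the Schwarz lemma in~$z$, we have $G(x,e^{-x\tau})/F_0(x)=1+O(e^{-x\tau+o(x)})$ as $x\to+\infty$. We fix the branch of $\log G$ so that $q(x)=O(e^{-x\tau+o(x)})$. The map $w=s-\sigma-c^2/(s-\sigma)$ sends $\mathcal O$ conformally onto $\Re w>0$. The Phragm\'en--Lindel\"of principle~\cite[Thm.~6.2.4]{Boas} now yields $|q|\le Ce^{-\tau\Re w}$. In particular,
\[
|q(\sigma+x+i\xi)|\le Ce^{-3\tau x/4}\qquad\text{for }x>0,\ |\xi|\ge2c.
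\]

For $x\ge x_1\coloneqq C_2/\tau$, with $C_2\ge1$ large, we get $|q|\le\frac12$, and so $|\Xi-\Xi_0|\le4|q||\Xi_0|$. For $\delta/\tau\le x\le x_1$ we use $\Re\Xi>0$, which by the Schwarz--Pick lemma implies
\[
|\Xi(\sigma+x+i\xi)|\le2(x_1/x)\,|\Xi(\sigma+x_1+i\xi)|.
\]
Together, these bounds give
\[
|(\Xi-\Xi_0)(\sigma+x+i\xi)|\le CNe^{-\tau x/2}\qquad\text{for }x\ge\delta/\tau,\ 2c\le|\xi|\le2R.
\]

Let $h\coloneqq2\pi/\tau$. Choose an interval $\clI$, with $[2c,R]\subseteq\clI\subseteq[2c,2R]$, that is a disjoint union of half-open intervals~$\clI_k$ of length~$h$. With $s=\sigma'+i\xi$ we obtain
\begin{gather}
\log|G(s,e^{-s\tau})|\ge-CN\qquad\text{for }\xi\in\clI,\label{low}\\
\int_\clI\log|G(s,e^{-s\tau})|\rmd\xi\le\int_\clI\log|F_0(s)|\rmd\xi+CN\le\int_\clI\log|F_0(i\xi)|\rmd\xi+CN.\label{avg}
\end{gather}
The first inequality in~\eqref{avg} is Cauchy's theorem for $\Xi-\Xi_0$ on the half-strip to the right of $\sigma'+i\clI$. The second follows from~\eqref{F0}.

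\emph{Step 2: estimates for fixed~$z$.}
Let $|z|=r'$ and $f\coloneqq G(\cdot,z)$. Each $\clI_k$ contains exactly one point $\xi_k(z)$ such that $s_k\coloneqq\sigma'+i\xi_k(z)$ satisfies $e^{-s_k\tau}=z$. By~\eqref{low} we have $\log|f(s_k)|\ge-CN$. By~\eqref{normal} we have $\log|f|\le CN$ on $|s-s_1|\le24R$.

By Jensen's formula, $f$ has at most $CN$ zeros~$\zeta_j$ in $|s-s_1|\le12R$. By Landau's lemma~\cite[\S3.9, Lemma~$\alpha$]{Tit},
\[
\Bigl|\frac{f'(s)}{f(s)}-\sum_j\frac1{s-\zeta_j}\Bigr|\le\frac{CN}R\qquad\text{for }|s|\le3R.
\]
For $\xi\in\clI_k$, the segment from $i\xi$ to~$s_k$ has length less than~$9$. If $|i\xi-\zeta_j|\ge18$ for all~$j$, integration along this segment gives
\[
\log|f(i\xi)|-\log|f(s_k)|\le\frac{CN}R+C\sum_j\frac1{|i\xi-\zeta_j|}.
\]
The integral of the right side over these~$\xi$ is at most $CN\log R$. The remaining~$\xi$ form a set of measure at most~$CN$, on which the left side is at most~$CN$. As $\log R\le CN$, we conclude that
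\[
\int_\clI\log|G(i\xi,z)|\rmd\xi\le h\sum_k\log|G(s_k,z)|+CN^2.
\]

\emph{Step 3: averaging.}
If $z$ is uniformly distributed on $|z|=r'$, then $\xi_k(z)$ is uniformly distributed on~$\clI_k$. Hence the mean of $h\sum_k\log|G(s_k,z)|$ is the left side of~\eqref{avg}, and
\[
\int_\clI\bigl(u_{r'}(i\xi)-\log|F_0(i\xi)|\bigr)\rmd\xi\le CN^2.
\]
The same argument applies to~$-\clI$. By~\eqref{normal}, the interval $[-2c,2c]$ contributes at most~$CN$.
\end{proof}

\begin{proposition}\label{P:compact}
Let $0<\beta<\alpha<1$, $c\ge1$, and $r\in[\frac12,1)$. There is a constant $C_*=C_*(\alpha,c,r)$ with the following property. Let $\tau\ge1$, and let $F$ be entire on~$\bbC^2$ and satisfy~\eqref{F0}. Assume that $\sup_{|z|\le1}\log^+|F(s,z)|=O(|s|^\beta)$ as $s\to\infty$, and that $F(s,e^{-s\tau})\ne0$ for $\Re s>0$. Then there is a zero-free holomorphic function $E$ on $|z|<r$, with $E(0)=1$, such that
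\[
\log|E(z)F(s,z)|\le C_*(1+|s|)^\alpha\qquad\text{for }s\in\bbC,\ |z|<r.
\]
\end{proposition}
\begin{proof}
Put $r_1\coloneqq r^{1/3}$ and $\eta\coloneqq(1-\alpha)/8$, so that $2\alpha+4\eta<1+\alpha$. With the constant of Lemma~\ref{L:key}, choose $R_0=R_0(\alpha,c,r)\ge4c+20$ such that
\[
CR^{2\alpha+4\eta}\le(R/2)^{1+\alpha}\ \text{ for }R\ge R_0,\qquad\sum_{j\ge1}2(2^jR_0)^{-\eta}\le-\log r_1.
\]
Let $R\ge2R_0$ and $\widetilde r\in[r_1^2,r_1]$. By Lemma~\ref{L:key} with $\delta=R^{-\eta}$, and by the monotonicity of~$I$,
\[
\mathrm P(R,\widetilde r)\ \Longrightarrow\ \mathrm P\bigl(R/2,\ \widetilde r\exp(-2R^{-\eta})\bigr).
\]
Since $\beta<\alpha$, property $\mathrm P(2^jR_0,r_1)$ holds for some~$j$ depending on~$F$. After $j$ steps we obtain $\mathrm P(R_0,r_1^2)$. It remains to apply~\eqref{normal} with $\delta=-\log r_1$.
\end{proof}

\subsection{Existence of the threshold}
Let Assumption~\ref{A:sparse} hold. Fix a large real~$s_0$ and put $T\coloneqq(s_0-\clA)^{-1}$. As an operator in~$H$, $T$ factors through the inclusions $H\subseteq V'$ and $V\subseteq H$. Both inclusions have singular values $\lambda_j(A)^{-1/2}$, so the singular values of~$T$ satisfy $\varsigma_j(T)=O(j^{-1/\beta})$. Thus $T$ and $T\clK$ are of trace class in~$H$, for every feedback operator~$\clK$. The Fredholm determinant
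\begin{equation}\label{det}
F^\clK(s,z)\coloneqq\det\bigl(\Id+(s-s_0)T-zT\clK\bigr)
\end{equation}
is entire, and it vanishes exactly when $s-\clA-z\clK$ is not injective.

Recall from~\cite{GK} that $|\det(\Id+X)|\le\prod_j(1+\varsigma_j(X))$ and $\varsigma_{2j-1}(X+Y)\le\varsigma_j(X)+\varsigma_j(Y)$. These inequalities give
\[
\sup_{|z|\le1}\log^+|F^\clK(s,z)|=O(|s|^\beta).
\]
The function $F_0=F^\clK(\cdot,0)$ does not depend on~$\clK$, and $F_0'/F_0=\sum_\lambda n_\lambda/(s-\lambda)$. By Jensen's formula, $\sum_{|\lambda|\le t}n_\lambda=O(t^\beta)$. Therefore
\begin{equation}\label{sum}
\sum_{\lambda\ne0}\frac{n_\lambda}{|s|+|\lambda|}\le C(1+|s|)^{\beta-1}.
\end{equation}

\begin{theorem}\label{T:thr}
Let Assumption~\ref{A:sparse} hold, let $\clA$ have an eigenvalue, and let $\rho$ be the largest real part of its eigenvalues. Then $\fkg(\tau)\to\rho$ as $\tau\to\infty$.
\end{theorem}
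\begin{proof}
The choice $\clK=0$ gives $\fkg(\tau)\le\rho$. Suppose that $\fkg(\tau_n,\clK_n)<\gamma<\rho$ with $\tau_n\to\infty$. We may assume that $\gamma$ is not the real part of an eigenvalue, and we shift $\gamma$ to~$0$. Fix $\alpha\in(\beta,1)$. By~\eqref{sum} and the location of the spectrum, $F_0$ satisfies~\eqref{F0} for some~$c$.

By Lemma~\ref{L:roots}(a), Proposition~\ref{P:compact} applies to $F^{\clK_n}$ with $r=\frac12$. It gives functions $G_n=E_nF^{\clK_n}$ which are locally uniformly bounded and satisfy $G_n(\cdot,0)=F_0$. By the Schwarz lemma, the zero-free functions $G_n(s,e^{-s\tau_n})$ converge to~$F_0(s)$, locally uniformly in $\Re s>0$. But $F_0\not\equiv0$ has a zero there, which contradicts Rouch\'e's theorem.
\end{proof}

\subsection{The threshold near the onset of instability}

\begin{theorem}\label{T:upper}
Let Assumptions~\ref{A:sparse} and~\ref{A:real} hold. Let the largest eigenvalue of~$\clA$ be~$0$, with $n_0=1$. Then the threshold $\tau_*(\rho)$ of $\clA+\rho$ satisfies $\limsup_{\rho\searrow0}\rho\,\tau_*(\rho)\le\log16$.
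\end{theorem}
\begin{proof}
Otherwise there are $\rho_n\searrow0$, delays~$\tau_n$, and feedback operators $\clK_n$ stabilizing $\clA+\rho_n$, such that $\theta_n\coloneqq\rho_n\tau_n\to\theta\in(\log16,\infty]$.

\emph{Step 1: a limit function.}
With the determinant~\eqref{det} of~$\clA$, put
\[
F^{(n)}(s,z)\coloneqq\frac{F^{\clK_n}(\rho_n(s-1),z)}{\rho_nF_0'(0)}.
\]
Then $F^{(n)}(s,e^{-s\theta_n})\ne0$ for $\Re s>0$, and $F^{(n)}(s,0)\to s-1$ locally uniformly. The logarithmic derivative of $F^{(n)}(\cdot,0)$ is
\[
\frac1{s-1}+\sum_{\lambda<0}\frac{n_\lambda}{s-1+|\lambda|/\rho_n}.
\]
For large~$n$ we have $|\lambda|/\rho_n-1\ge|\lambda|$ for all $\lambda<0$. Fix $\alpha\in(\beta,1)$. By~\eqref{sum}, condition~\eqref{F0} holds with $c$ independent of~$n$.

Fix $r\in(\frac12,1)$ with $re^\theta>16$, and apply Proposition~\ref{P:compact}. If $\theta=\infty$, we reach a contradiction as in Theorem~\ref{T:thr}. Let $\theta<\infty$. By Montel's theorem, a subsequence of $E_nF^{(n)}$ converges on $\bbC\times\{|z|<r\}$ to a function~$G$ with
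\[
G(s,0)=s-1,\qquad\log|G(s,z)|\le C_*(1+|s|)^\alpha.
\]
Along the positive axis we have $G(s,e^{-s\theta})=s-1+o(1)$. Being a nontrivial limit of zero-free functions, $G(s,e^{-s\theta})$ has no zeros with $|e^{-s\theta}|<r$.

\emph{Step 2: $G$ is affine in~$s$.}
The function $s-1$ satisfies~\eqref{F0} with every exponent in~$(0,1)$. So Lemmas~\ref{L:growth} and~\ref{L:key} apply to~$G$ with every such exponent and every radius $r'\in[\frac12,r)$. From now on $I$, $M$, and~$u_{r'}$ refer to~$G$.

Call $\vartheta\in(0,1)$ \emph{good} if $I(t,r')=o(t^{1+\vartheta})$ as $t\to\infty$, for all $r'<r$. Every $\vartheta\in(\alpha,1)$ is good. If $\vartheta$ is good, then Lemma~\ref{L:key}, with a fixed small~$\delta$, gives $I(t,r')=O(t^{2\vartheta})$ for all $r'<r$. Since $2\vartheta<1+\vartheta^2$, the exponent $\vartheta^2$ is then good. Hence some $\vartheta\le\frac12$ is good, and
\begin{equation}\label{Ilin}
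I(t,r')=O(t)\qquad\text{for all }r'<r.
\end{equation}

Now~\eqref{meanM} gives $\langle M(t,\cdot)\rangle_{r'}=O(\log t)$. Write $G=\sum_jc_j(z)s^j$. Cauchy's inequality gives $\langle\log|c_j|\rangle_{r'}+j\log t\le\langle M(t,\cdot)\rangle_{r'}$, so $c_j\equiv0$ for all large~$j$. Let $c_l$ be the last nontrivial coefficient, and choose $r'$ so that $c_l$ has no zeros on $|z|=r'$. Then $u_{r'}(i\xi)=l\log|\xi|+O(1)$ as $|\xi|\to\infty$. By~\eqref{Ilin}, $l\le1$.

\emph{Step 3: conclusion.}
We have $G=c_1(z)(s-S(z))$, where $S\coloneqq-c_0/c_1$ is meromorphic and $S(0)=1$. The function $f(z)\coloneqq ze^{\theta S(z)}$ omits the value~$1$. Indeed, if $f(z)=1$, then $s=S(z)$ satisfies $e^{-s\theta}=z$ and $G(s,z)=0$.

A pole of~$S$ would be an essential singularity of~$f$ near which $f$ omits $0$ and~$1$. This is excluded by Picard's theorem. So Theorem~\ref{T:16} applies to $f(rz)$ and gives $re^\theta\le16$, a contradiction.
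\end{proof}

\section{Stabilization without a predictor}\label{S:stab}
In this section $\tau>0$ is fixed, and $z$ stands for $e^{-s\tau}$ in transfer functions.

\subsection{Delays below $\rho^{-1}\log16$}

\begin{theorem}\label{T:lower}
Let Assumption~\ref{A:real} hold, let the largest eigenvalue be $\rho>0$, and let $\rho\tau<\log16$. Then there is a $0$-model.
\end{theorem}
\begin{proof}
Let $\lambda\in[0,\rho]$ be an eigenvalue, and put $\epsilon\coloneqq e^{\lambda\tau}/16<1$. The function
\[
S(\zeta)\coloneqq\tau^{-1}\log\bigl(J(\epsilon\zeta)/\zeta\bigr),\qquad S(0)=\lambda,
\]
is holomorphic for $|\zeta|<1/\epsilon$ and has real Taylor coefficients~$c_k$. If $s=S(z)$ with $\Re s\ge0$, then $J(\epsilon z)=1$, which is impossible. Since $S$ is bounded on the closed unit disk, $|s-S(z)|$ has a positive lower bound on $\Re s\ge0$. For large~$L$, the same is true of $|s-\lambda-\sum_{k=1}^Lc_kz^k|$.

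Take distinct negative eigenvalues $-\mu_1,\dots,-\mu_{L-1}$, and consider
\[
\dot w_0=\lambda w_0+\sum_{k=1}^Lc_kw_{k-1}^{[\tau]},\qquad\dot w_k=-\mu_kw_k+\mu_kw_{k-1}^{[\tau]},\quad1\le k<L.
\]
Up to the factor $\prod_k(s+\mu_k)$, the characteristic function of this system is
\[
s-\lambda-\sum_{k=1}^Lc_kz^k\prod_{i<k}\frac{\mu_i}{s+\mu_i}.
\]
On $\Re s\ge0$, the products are bounded by~$1$ and tend to~$1$ locally uniformly as $\min_i\mu_i\to\infty$. So there are no zeros in $\Re s\ge0$ if the $\mu_i$ are large. We take the direct sum of such systems over all copies of all nonnegative eigenvalues, using disjoint sets of~$\mu_i$.
\end{proof}

\subsection{Arbitrary delays}
Let $\clH^2$ be the Hardy space of Laplace transforms of real functions in $L^2(\bbR_+)$, with the norm of $L^2(\bbR_+)$. Note that $|f(s)|\le|f|_{\clH^2}$ for $\Re s\ge1$. The transfer functions that we can build from stable modes need not be dense in~$\clH^2$. The next lemma shows that a weaker property is enough.

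\begin{lemma}\label{L:zerofree}
Let $\clM\subseteq\clH^2$ be a closed subspace such that every element of~$\clM^\perp$ extends to an entire function. Let $P$ be a real monic polynomial of degree $n\ge1$ with no zeros on~$i\bbR$. Then there is $f\in\clM$ such that $P-f$ has no zeros in $\Re s\ge1$.
\end{lemma}
\begin{proof}
Let $\rho_1,\dots,\rho_n$ be the zeros of~$P$, and let $R\coloneqq1+2\max_i|\rho_i+1|$. Let $\clC$ be the boundary of $\{\Re s>0,\ |s|>R\}$. Arc length on~$\clC$ is a Carleson measure, so $|v|_{L^2(\clC)}\le C|v|_{\clH^2}$.

For $\Psi\in\clM^\perp$ and $v\in\clH^2$, the theorems of Plancherel and Cauchy give
\[
(v,\Psi)_{\clH^2}=\frac1{2\pi i}\int_{i\bbR}v(s)\Psi(-s)\rmd s=\frac1{2\pi i}\int_\clC v(s)\Psi(-s)\rmd s.
\]
By the closed graph theorem, $\max_{|s|\le R}|\Psi(s)|\le C|\Psi|_{\clH^2}$. Hence the orthogonal projection $\mathcal Q$ onto~$\clM^\perp$ satisfies
\begin{equation}\label{contour}
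|\mathcal Qv|_{\clH^2}\le C|v|_{L^2(\clC)}.
\end{equation}

Define
\[
U\coloneqq\frac{P(s)}{(s+1)^n},\qquad U_l\coloneqq\exp\Bigl(-\sum_{i=1}^n\sum_{j=1}^l\frac1j\Bigl(\frac{\rho_i+1}{s+1}\Bigr)^j\Bigr),\quad l\ge n.
\]
Each $U_l$ is bounded and zero-free in $\Re s\ge0$, and real on the real axis. Its exponent is a partial sum of the series of $\log U$, so
\[
|U_l-U|\le C\Bigl(\frac R{2|s+1|}\Bigr)^{l+1}\quad\text{on }\clC.
\]
Thus $W_l\coloneqq(s+1)^n(U-U_l)$ belongs to~$\clH^2$, and $\mathcal QW_l\to0$ by~\eqref{contour}. Again by~\eqref{contour}, the operators $T_lv\coloneqq\mathcal Q(U_lv)$ converge in norm to $T_\infty v\coloneqq\mathcal Q(Uv)$.

The operator $T_\infty\colon\clH^2\to\clM^\perp$ is onto. Indeed, $U\clH^2$ is closed and of finite codimension, and its orthogonal complement consists of strictly proper rational functions. So the range of~$T_\infty$ has finite codimension, and is closed. An element of~$\clM^\perp$ orthogonal to this range is both strictly proper rational and entire, hence zero.

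It follows that, for large~$l$, we can solve $T_lv_l=\mathcal QW_l$ with $v_l\to0$. Then $f\coloneqq W_l-U_lv_l$ belongs to~$\clM$, and
\[
P-f=U_l\bigl((s+1)^n+v_l\bigr).
\]
This function has no zeros in $\Re s\ge1$ once $|v_l|_{\clH^2}<1$.
\end{proof}

We now select groups of stable modes. An eigenvalue used $k$ times will cost $k$ passages through the delay, so we have to control the multiplicities.

\begin{lemma}\label{L:groups}
Let Assumption~\ref{A:dense} hold. Put $\Gamma\coloneqq\exp(108\tau/c_W)$ and $\Lambda_j\coloneqq\Gamma^j$. For all large~$j$ there is a least integer~$k_j$ such that
\begin{equation}\label{groups}
\sum_{\Lambda_j\le|\lambda|<\Lambda_{j+1}}\frac{\min\{n_\lambda,k_j\}}{|\lambda|}\ge27\tau.
\end{equation}
Moreover, $k_j=o(\Lambda_j)$.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, choose an integer $L$ such that $\ell\coloneqq(\Gamma-1)/L\le\min\{1,2\epsilon/c_W\}$. Divide $[\Lambda_j,\Lambda_{j+1})$ into $L$ intervals of length~$\ell\Lambda_j$. Since $\kappa\ge1$, for large~$j$ each interval contains the moduli of at least $c_W\ell\Lambda_j/2$ eigenvalues, counted with multiplicity. This number is at most~$\epsilon\Lambda_j$. So the count remains valid when multiplicities are truncated at $\lceil\epsilon\Lambda_j\rceil$. With this truncation, the sum in~\eqref{groups} is at least
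\[
\frac{c_W}2\sum_{i=1}^L\frac\ell{1+i\ell}\ge\frac{c_W}4\log\Gamma=27\tau.
\]
Thus $k_j\le\lceil\epsilon\Lambda_j\rceil$ for large~$j$.
\end{proof}

Fix $j_0$ such that~\eqref{groups} holds for $j\ge j_0$, $\Lambda_{j_0}\ge2$, and $\Re\lambda\le-|\lambda|/2$ whenever $|\lambda|\ge\Lambda_{j_0}$. For $j\ge j_0$ we define the real polynomials
\[
D_j(s)\coloneqq\prod_{\Lambda_j\le|\lambda|<\Lambda_{j+1}}(s-\lambda)^{\min\{n_\lambda,k_j\}}.
\]

\begin{lemma}\label{L:entire}
Let Assumption~\ref{A:dense} hold, and let $p\ge1$ be an integer. Let $\clM$ be the closed span in~$\clH^2$ of the functions
\begin{equation}\label{span}
z^kN/D_j,\qquad j\ge j_0,\quad k\ge k_j+p,\quad N\in\bbR[s],\quad\deg N<\deg D_j.
\end{equation}
Then every element of~$\clM^\perp$ extends to an entire function.
\end{lemma}
\begin{proof}
Let $\widehat\psi\in\clM^\perp$ have norm one, and extend $\psi$ by zero to $t<0$. Let $g_\Lambda$ be the centered Gaussian density with variance~$1/\Lambda$. We claim that, with $C,c>0$ independent of~$j$,
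\begin{equation}\label{gauss}
|(\psi*g_{\Lambda_j})(t)|\le Ce^{-c\Lambda_j}\qquad\text{for }t\ge(k_j+p+1)\tau.
\end{equation}

Write $\Lambda=\Lambda_j$ and $t=k\tau+\theta$, with $k\ge k_j+p$ and $\theta\in[\tau,2\tau)$. Let $\psi_k\coloneqq\psi(\cdot+k\tau)1_{\bbR_+}$. The values $(\psi*g_\Lambda)(t)$ and $(\psi_k*g_\Lambda)(\theta)$ differ by at most $|g_\Lambda|_{L^2(\tau,\infty)}\le Ce^{-c\Lambda}$.

The function $\widehat\psi_k$ is orthogonal to all $N/D_j$. Hence $\widehat\psi_k=\mathsf b\,v$, where $\mathsf b(s)\coloneqq D_j(-s)/D_j(s)$ is a Blaschke product and $|v|_{\clH^2}\le1$. For any $\sigma>0$,
\[
(\psi_k*g_\Lambda)(\theta)=\frac1{2\pi}\int_\bbR v(s)\,\mathsf b(s)\,e^{s\theta+s^2/(2\Lambda)}\rmd\xi,\qquad s=\sigma+i\xi.
\]
We take $\sigma=\epsilon\Lambda$, where $\epsilon\in(0,\tau]$ is fixed with $2\epsilon\tau+\epsilon^2/2\le\frac14$. For $|\xi|\le\Lambda$, each zero $\zeta=-\lambda$ of~$\mathsf b$ satisfies
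\[
1-\Bigl|\frac{s-\zeta}{s+\overline\zeta}\Bigr|^2=\frac{4\sigma\Re\zeta}{|s+\overline\zeta|^2}\ge\frac{2\sigma}{9|\zeta|}.
\]
By~\eqref{groups}, $|\mathsf b(s)|\le e^{-3\sigma\tau}$ for such~$\xi$. For the other~$\xi$ we use $|\mathsf b|\le1$. This gives
\[
\bigl|\mathsf b(s)e^{s\theta+s^2/(2\Lambda)}\bigr|\le
\begin{cases}e^{-\epsilon\tau\Lambda/2},&|\xi|\le\Lambda,\\ e^{-\xi^2/(4\Lambda)},&|\xi|>\Lambda.\end{cases}
\]
The Cauchy--Schwarz inequality now proves~\eqref{gauss}.

Fix $L\ge1$. For large~$t$, choose $j$ with $Lt\le\Lambda_j<\Gamma Lt$. Since $k_j=o(\Lambda_j)$, we have $(k_j+p+1)\tau\le t/2$ for large~$t$. Further, $\psi*g_1$ is the convolution of $\psi*g_{\Lambda_j}$, whose $L^2$ norm is at most one, with a Gaussian density of variance in~$[\frac12,1]$. So~\eqref{gauss} gives
\[
|(\psi*g_1)(t)|\le Ce^{-cLt}+Ce^{-t^2/8}.
\]
As $L$ is arbitrary, $\psi*g_1$ decays faster than any exponential at~$+\infty$. It has Gaussian decay at~$-\infty$. Its two-sided Laplace transform is therefore entire, and it equals $\widehat\psi(s)e^{s^2/2}$ for $\Re s>0$.
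\end{proof}

\begin{theorem}\label{T:dense}
Let Assumption~\ref{A:dense} hold. For every $\tau>0$ and $\mu>0$ there is a $\gamma$-model with $\gamma<-\mu$.
\end{theorem}
\begin{proof}
Choose $\gamma_0<-\mu-1$ that is not the real part of an eigenvalue and lies to the left of some eigenvalue. After shifting $\gamma_0$ to~$0$, it suffices to find a $1$-model.

Let $P\coloneqq\prod_{\Re\lambda>0}(s-\lambda)^{n_\lambda}$. We factor
\[
P=P_1\cdots P_p,\qquad D_j=Q_{j,1}\cdots Q_{j,k_j}
\]
into real monic polynomials with simple zeros. By Lemmas~\ref{L:zerofree} and~\ref{L:entire}, there is $f\in\clM$ such that $P-f$ has no zeros in $\Re s\ge1$. This property is open in~$\clH^2$. So we may take $f$ to be a finite sum of functions~\eqref{span}.

For a real monic polynomial~$Q$ with simple zeros, a \emph{block} with input~$v$ and output~$w$ is the equation
\[
Q(\tfrac{\rmd}{\rmd t})w=v^{[\tau]},
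\]
written in companion form. Its matrix is diagonalizable and has characteristic polynomial~$Q$. If $\deg N<\deg Q$, then $N(\frac{\rmd}{\rmd t})w$ is a linear functional of its state, with transfer function $zN/Q$. A network of blocks whose inputs are linear functionals of the joint state has the form $\dot x=M_0x+K_0x^{[\tau]}$, with $M_0$ block diagonal. We build such a network in three stages.

First, we connect the blocks $P_1,\dots,P_p$ in series. Let $u$ be the input and $w_0$ the output of this chain. Its transfer function is $z^p/P$.

Second, for each $j$ occurring in~$f$, we connect $Q_{j,1},\dots,Q_{j,k_j}$ in series, with input~$w_0$. By Euclidean division, each term of $z^{-p}f$ can be written as
\[
z^{k-p}\frac N{D_j}=\sum_{i=1}^{k_j}z^{k-p-i}\,\frac{z^iN_i}{Q_{j,1}\cdots Q_{j,i}},\qquad\deg N_i<\deg Q_{j,i}.
\]
The last fraction is the transfer function from~$w_0$ to a functional of the state of the $i$-th block.

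Third, we produce the factor $z^{k-p-i}$, where $k-p-i\ge0$. We pass this functional through $k-p-i$ further blocks $Q(\frac{\rmd}{\rmd t})w=Q(0)v^{[\tau]}$. For each of them, $Q$ is the real minimal polynomial of an eigenvalue~$\lambda$ that is used nowhere else and has large modulus. On $\Re s\ge0$ we have $|Q(0)/Q(s)|\le4$, and $Q(0)/Q(s)\to1$ pointwise as $|\lambda|\to\infty$.

Adding the outputs, we get a functional of the joint state. Let $\Phi$ be its transfer function from~$w_0$. By dominated convergence on~$i\bbR$, we can make $z^p\Phi$ so close to~$f$ in~$\clH^2$ that $P-z^p\Phi$ has no zeros in $\Re s\ge1$.

Finally, we set $u$ equal to this functional. Before this last connection the network is block triangular, and the connection has rank one. Therefore
\[
\det(s-M_0-zK_0)=(P-z^p\Phi)\prod Q,
\]
where the product runs over the blocks of the second and third stages. Their zeros have negative real part, so $(M_0,K_0)$ is a $1$-model.
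\end{proof}

\section{Stabilization without an observer}\label{S:out}
Let $B\in\clL(\bbR^m,V')$, and let $Z\subseteq H$ be the linear span of the available sensors.

\begin{assumption}\label{A:UC}
If $y$ solves $\dot y=\clA y+Bu$ on~$(0,1)$, with $y(0)\in H$ and $u\in L^\infty((0,1);\bbR^m)$, and if $y(1)\perp Z$, then $y(1)=0$.
\end{assumption}

\begin{theorem}\label{T:out}
Let Assumption~\ref{A:UC} hold, and let $\fkg(\tau,BK)<\gamma$ for some $K\in\clL(H,\bbR^m)$. Then there are $\varphi_1,\dots,\varphi_m\in Z$ such that $\widetilde Ky\coloneqq((y,\varphi_i)_H)_{i=1}^m$ satisfies $\fkg(\tau,\widetilde B\widetilde K)<\gamma$ for all $\widetilde B$ close to~$B$ in $\clL(\bbR^m,V')$.
\end{theorem}
\begin{proof}
We shift to~$0$ a number in $(\fkg(\tau,BK),\gamma)$ that is not the real part of an eigenvalue. By Lemma~\ref{L:roots}, the function $\chi$ has no zeros, and it suffices to preserve this property. A row $(\cdot,\varphi)_H$ of~$K$ enters~\eqref{chi} only through
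\[
\mathcal J\varphi\coloneqq\Bigl((\cdot,\varphi)_H\big|_{H_+},\ t\mapsto(e^{t\clA}(\Id-\Pi)B\,\cdot\,,\varphi)_H\Bigr)\in H_+'\times L^1(\bbR_+;\bbR^m).
\]
We show that $\mathcal J(Z)$ is dense in~$\mathcal J(H)$.

A continuous functional on the product space is a pair $(x,\psi)\in H_+\times L^\infty(\bbR_+;\bbR^m)$. Its value at $\mathcal J\varphi$ is $(y(1),\varphi)_H$, where
\[
y(t)\coloneqq e^{(t-1)\clA_+}x+\int_{-\infty}^te^{(t-t')\clA}(\Id-\Pi)B\psi(1-t')\rmd t'-\int_t^1e^{(t-t')\clA_+}\Pi B\psi(1-t')\rmd t'.
\]
This function solves $\dot y=\clA y+B\psi(1-t)$ on~$(0,1)$. If the functional vanishes on~$\mathcal J(Z)$, then $y(1)=0$ by Assumption~\ref{A:UC}. So it vanishes on~$\mathcal J(H)$, and density follows from the Hahn--Banach theorem.

By the continuity of~$\chi$, we can replace the rows of~$K$ by elements of~$Z$ without creating zeros. With $\widetilde K$ fixed, $\Pi B$ and $k\in L^1$ depend continuously on~$B$. So we can also replace $B$ by any nearby~$\widetilde B$.
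\end{proof}

\section{Satisfiability of the assumptions}\label{S:sat}
We return to~\eqref{pde}, with $A=-\nu\Delta+\Id$ and $A_{\rm rc}=a\Id+b\cdot\nabla\in\clL(V,H)$. Assumption~\ref{A:basic} is clear.

\subsection{The spectrum}
By Weyl's law, the eigenvalue counting function of~$A$ is asymptotic to $c_W\Lambda^{d/2}$, with $c_W>0$.

If $d=1$, Assumption~\ref{A:sparse} holds with $\beta=\frac12$. In this case $\clA$ is a regular Sturm--Liouville operator, selfadjoint for the weight $\exp(-\int b/\nu)$. So Assumption~\ref{A:real} holds, and all eigenvalues are simple.

For $d\ge2$ we use Keldysh's theorem~\cite[Ch.~V, \S11]{GK}, in the following form. Let $S$ be compact, with $\Id+S$ invertible, and let the counting function of~$A$ be asymptotic to a power. Then the reciprocals of the eigenvalues of $A^{-1}(\Id+S)$, counted by modulus and with algebraic multiplicity, have the same asymptotics. Since $(s_0+A_{\rm rc})A^{-1}$ is compact in~$H$, the theorem applies to $(s_0-\clA)^{-1}$. Thus Assumption~\ref{A:dense} holds with $\kappa=d/2$.

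\subsection{Actuators and sensors}
Fix an open ball $O$ with $\overline O\subset\omega_{\rm a}$. A \emph{flat actuator} is a functional
\[
V\ni v\mapsto\int_{\mathsf Q}v(c,x')\rmd x',
\]
where $\mathsf Q\subset\bbR^{d-1}$ is a closed box and $\{c\}\times\mathsf Q\subset O$. For $d=1$ it is the evaluation at a point $c\in O$. By the Cauchy--Schwarz inequality, its distance in~$V'$ from $\epsilon^{-1}1_{(c,c+\epsilon)\times\mathsf Q}$ is $O(\epsilon^{1/2})$.

Let $Z$ be the span of the indicator functions of boxes in~$\omega_{\rm s}$. It is dense in $L^2(\omega_{\rm s})$.

\begin{lemma}\label{L:flat}
Let $\Pi_0$ and $H_0$ be as in Lemma~\ref{L:model}. There is an operator $B$, whose columns are finitely many flat actuators, such that $\Pi_0B$ maps onto~$H_0$. If $d\ge2$, or if $\omega_{\rm a}=\omega_{\rm s}$, then $B$ and~$Z$ satisfy Assumption~\ref{A:UC}.
\end{lemma}
\begin{proof}
The elements of the range of~$\Pi_0^*$ are continuous in~$\Omega$, by interior elliptic regularity. Those annihilated by all flat actuators are thus exactly those vanishing on~$O$. They form a finite-dimensional $\clA^*$-invariant space. If it were nontrivial, it would contain an eigenfunction of~$\clA^*$ vanishing on~$O$. This contradicts elliptic unique continuation, since such an eigenfunction satisfies $|\Delta\varphi|\le C(|\varphi|+|\nabla\varphi|)$. So the projections of the flat actuators span~$H_0$, and finitely many of them suffice.

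Let $\Sigma$ be the union of their supports. It is compact and has measure zero. If $d\ge2$, then $\Omega\setminus\Sigma$ is connected. Indeed, $\Omega\setminus O$ is connected, and a point of $O\setminus\Sigma$ can be moved off the finitely many hyperplanes $\{x_1=c\}$ and then to~$\partial O$ in the direction~$x_2$. If $d=1$ and $\omega_{\rm a}=\omega_{\rm s}$, then $\Sigma$ is a finite subset of~$\omega_{\rm s}$. In both cases, every component of $\Omega\setminus\Sigma$ meets~$\omega_{\rm s}$.

Let $y$ be as in Assumption~\ref{A:UC}. Then $y(1)=0$ on~$\omega_{\rm s}$. By interior regularity,
\[
|\tfrac\partial{\partial t}y-\nu\Delta y|\le C(|y|+|\nabla y|)\quad\text{in }(\Omega\setminus\Sigma)\times(0,1].
\]
We use the two-sphere one-cylinder inequality of Escauriaza, Fern\'andez, and Vessella~\cite[Thm.~2]{EFV}. After rescaling and reversing time, it has the following consequence for small~$\varrho$. If the ball of center~$x$ and radius~$4\varrho$ has closure in $\Omega\setminus\Sigma$, and $y(1)$ vanishes near~$x$, then $y(1)$ vanishes in the concentric ball of radius~$\varrho$. By chains of balls, $y(1)=0$ on every component of $\Omega\setminus\Sigma$. Hence $y(1)=0$ in~$H$.
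\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}
Part (A)(i) is Theorem~\ref{T:thr}.

For (A)(ii) and~(B), Theorems~\ref{T:lower} and~\ref{T:dense} provide a $\gamma$-model, with $\gamma=0$ and $\gamma<-\mu$, respectively. Lemmas~\ref{L:flat} and~\ref{L:model} give flat actuators~$B$ and a gain~$K$ with $\fkg(\tau,BK)<\gamma$. By Theorem~\ref{T:out}, we may replace the rows of~$K$ by finite combinations of indicator functions of boxes in~$\omega_{\rm s}$. By the same theorem, we may then replace each flat actuator by $\epsilon^{-1}1_{(c,c+\epsilon)\times\mathsf Q}$, with $\epsilon$ small. The result is a static output feedback with $\fkg(\tau,\clK)<\gamma$.

Part (A)(iii) follows from (A)(ii) and Theorem~\ref{T:upper}.\qed

\section{Concluding remarks}\label{S:rem}
For the equations considered here, a delay threshold valid for all static feedbacks exists exactly in dimension one. Near the onset of instability, the value $\rho\tau=1$ found in~\cite{KR} for projection feedbacks is replaced by the optimal value $\rho\tau=\log16\approx2.77$. For a fixed $\rho>0$ we have shown only that $\rho^{-1}\log16\le\tau_*<\infty$. The exact value of~$\tau_*$, and its behavior as $\rho\to\infty$, remain open.

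The stabilization results are existence results. They require the delay to be known, and we give no bounds on the gains, on the transient constant, or on the numbers of actuators and sensors. We expect these to grow very quickly with~$\tau$, so predictors remain the practical choice for long delays. Finally, the proofs rely on time invariance. They do not cover time-dependent gains, or the nonautonomous equations treated in~\cite{KR}.

\end{document}
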